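# LEARNING FROM RATIONAL NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bala and Goyal proved that myopic agents who draw no inferences from their neighbors' choices adopt an optimal action if infinitely many optimists have disjoint neighborhoods of bounded size. We extend their theorem to agents who may be patient, strategic and fully Bayesian. As in their model, states and actions are finite, the society is connected, and each agent sees the actions and outcomes of finitely many neighbors.

Disjoint neighborhoods no longer suffice. However, if priors are bounded away from an explicit set generated by "traps", learning is complete in every equilibrium on every network of infinite radius. For such priors, the probability of failure on a finite symmetric network is exponentially small in the diameter. With bounded neighborhoods, an equilibrium of one fixed decision problem attains this order. We also characterize the networks on which sufficiently optimistic agents learn in every decision problem and every equilibrium. For the original decision rule, we remove the bound on neighborhood size and weaken the condition on priors.

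**Key Words:** Complete learning, strategic experimentation, local independence, radius, Royal Family.

**JEL Classification:** C73, D83, D85.

## 1. Introduction

A farmer who watches her neighbors learns from their harvests. She also learns from their decisions: a neighbor who drops a crop after a good year has probably seen something discouraging elsewhere. Through such inferences, one unlucky experiment can influence people who never observed it. This paper studies when a society finds the best action in spite of this.

Our starting point is Theorem 4.1 of Bala and Goyal (1998); we use the numbering of their July 1996 version. Their agents are *bounded Bayesians*, who choose myopically and update on outcomes alone. If a connected society has $m$ sufficiently optimistic agents with disjoint neighborhoods of size at most $K$, learning fails with probability at most $(1-\lambda)^m$. Both $\lambda$ and the required optimism depend on $K$. As the authors note in their footnote 8, the proof needs agents to infer nothing from choices. Three questions follow.

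- Which networks guarantee learning when agents make these inferences and experiment strategically?
- How much optimism is needed?
- How likely is failure in a finite society?

We first show that payoffs are equalized in a connected society, with a bound on the expected number of dates at which one agent does worse than another (Theorem 3.1). We then give a society in which bounded Bayesians learn almost surely and rational agents do not (Example 4.1).

The main result, Theorem 4.1, restores the bound $(1-\lambda)^m$. It asks for a list of $m$ agents in which any two who are $s$ places apart have disjoint $s$-step neighborhoods. Their priors must be bounded away from a convex set generated by beliefs at which an agent can be trapped. The argument runs as follows. Each listed agent has a fixed chance of never becoming discouraged. If she first becomes discouraged at date $s$, the cause lies within $s$ steps of her, and the event has probability exponentially small in $s$. A covering argument extracts enough independent events of this kind. For bounded Bayesians, disjoint neighborhoods of any finite size suffice, and $\lambda$ is explicit.

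When all priors satisfy our condition, learning is therefore complete on every network of *infinite radius*, meaning that no agent lies within a bounded number of observation steps of everyone. In the two-state one-armed bandit, with a common prior and discount factor, such a society learns in every equilibrium if and only if a lone agent would strictly prefer to experiment (Corollary 4.2). Section 5 provides converses on the side of the network.

We now relate these results to earlier work. Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) establish consensus among rational agents, which does not by itself imply optimality. The latter paper also shows that experimentation dies out, and our estimate (A.1) is of the same kind. Closest to our question are Mossel, Sly and Tamuz (2015), whose strategic agents receive one private signal and never observe payoffs. They prove learning on "egalitarian" networks, and we borrow their idea that distant agents are independent at early dates. They ask for rates and for a geometric characterization in their model. We treat the analogous questions when information must be produced by experiments.

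Strategic experimentation, introduced by Bolton and Harris (1999), has been studied on networks by Board and Meyer-ter-Vehn (2024) and Manso and Pourbabaee (2026). In those two papers a single success reveals the state, whereas we allow arbitrary outcome distributions. Camargo (2014) obtains learning in a randomly matched continuum of agents. Our traps are versions of the limit beliefs of Easley and Kiefer (1988) and the decoys of Slivkins, Xu and Zuo (2025). Taking their convex hull parallels the use of stationary beliefs by Kartik, Lee, Liu and Rappoport (2024). We know of no earlier extension of the complete learning theorem to equilibrium behavior in general finite decision problems.

Section 2 sets out the model. Sections 3–5 contain the results and Section 6 concludes. Two proofs are placed in appendices.

## 2. The Model

**2.1 Preliminaries:** The set of states $\Theta$, with $|\Theta|\ge2$, and the set of actions $X$ are finite. In state $\theta$, action $x$ yields an outcome $y\in Y$ with density $\phi(y;x,\theta)$ relative to a $\sigma$-finite measure. The reward $r(x,y)$ is measurable and bounded, and is normalized to lie in $[0,1]$. Let $u(x,\mu)$ be the expected reward under the belief $\mu$, and let $\delta_\theta$ be the point mass on $\theta$.

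The true state is $\theta_1$. Put $v(x)=u(x,\delta_{\theta_1})$ and $v^*=\max_xv(x)$. Action $x$ is *optimal* if $v(x)=v^*$. We assume that some action is not optimal, and let $\Delta$ be the smallest positive difference between values of $v$. Let $\Theta_x$ be the set of states in which $x$ has the same outcome distribution as in $\theta_1$. Then
$$|u(x,\mu)-v(x)|\le\mu(\Theta\setminus\Theta_x).\tag{2.1}$$

**2.2 The Social Structure:** The set of agents $N$ is finite or countable. Agent $i$ observes a finite set $N(i)$ that contains $i$. Define
$$N^0(i)=\{i\},\qquad N^{s+1}(i)=\bigcup_{j\in N(i)}N^s(j).$$
All societies are assumed *connected*: for any $i,j$ there is an $s$ with $j\in N^s(i)$. A society is *symmetric* if $j\in N(i)$ implies $i\in N(j)$. The *radius* is
$$\rho=\inf\Big\{s\ge1:\ \bigcap_{i\in N}N^s(i)\neq\emptyset\Big\}\in\{1,2,\dots,\infty\}.$$
Thus $\rho=1$ exactly when there is a Royal Family, that is, someone whom everybody observes. An infinite society in which each agent has finitely many observers has $\rho=\infty$.

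**2.3 The Dynamics of the Model:** Under the true probability $\mathrm P$, each agent $j$ has a randomizing device $U_j$ and potential outcomes $y^x_{j,t}$ with densities $\phi(\cdot;x,\theta_1)$. All of these *primitives* are independent. At date $t=1,2,\dots$, agent $i$ chooses $C_{i,t}$ and obtains $Z_{i,t}=y^{C_{i,t}}_{i,t}$. Her choice is measurable with respect to
$$\mathcal F_{i,t}=\sigma\big(U_i,\ (C_{j,s},Z_{j,s})_{j\in N(i),\,s<t}\big).$$
Induction on $t$ shows that
$$\text{every event in }\mathcal F_{i,t}\text{ is determined by the primitives of the agents in }N^{t-1}(i).\tag{2.2}$$

We describe behavior by three conditions. Let $W_0(\mu)=\max_xu(x,\mu)$. Fix $\beta\in[0,1)$ and a continuous function $W$ on beliefs with $W_0\le W\le1$. It represents a payoff that an agent can secure on her own.

Each agent $i$ has a subjective probability $\Pi_i$ on states and sequences of her observations, under which she follows her strategy. We write $\mathrm E_i$ for its expectation and $\mu_{i,t}$ for the posterior given $\mathcal F_{i,t}$. The following are assumed throughout.

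**(R.1)** *Under $\Pi_i$, the state has a full-support prior $\mu_{i,1}$ and is independent of $U_i$. Conditional on $\theta_1$, her observations have the same law as under $\mathrm P$.*

**(R.2)** *Under $\Pi_i$, given the state $\theta$, $\mathcal F_{i,t}$ and $(C_{j,t})_{j\in N(i)}$, the outcomes $(Z_{j,t})_{j\in N(i)}$ are independent with densities $\phi(\cdot;C_{j,t},\theta)$.*

**(R.3)** *There is $\beta_i\in[0,\beta]$ such that for every $t$, $\Pi_i$-almost surely,*
$$(1-\beta_i)\sum_{k\ge0}\beta_i^k\,\mathrm E_i\big[u(C_{i,t+k},\mu_{i,t+k})\mid\mathcal F_{i,t}\big]\ge W(\mu_{i,t}).$$

**Example 2.1 (bounded Bayesians):** Such an agent multiplies her belief by the likelihood of the observed outcomes, renormalizes, and picks a myopically best action. To construct $\Pi_i$, let the actions of her other neighbors be drawn, *in every state*, from their conditional law given $\mathcal F_{i,t}$ under $\mathrm P$. Let her own action follow her rule, and draw outcomes as in (R.2). Actions then carry no information, so $\mu_{i,t}$ is the belief she computes. The three conditions hold with $\beta_i=0$ and $W=W_0$, and we take $W=W_0$ whenever such agents are present.

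This construction uses only one property of $\mathrm P$: given her past observations and the current actions, the outcomes she sees are independent with their true densities.

**Example 2.2 (equilibrium):** Let each agent maximize her expected $\beta$-discounted reward under her own prior. By an *equilibrium* we mean a Nash equilibrium of this game. When $\beta=0$, we require a myopically best action at every date, almost surely, given the full Bayesian posterior. Let $\Pi_i$ be induced by the prior and the equilibrium strategies. Then (R.1) and (R.2) hold.

Let $W_\beta(\mu)$ be the normalized value of the problem for a lone agent. It is convex and Lipschitz, and is the supremum of the values of countably many policies. On any event in $\mathcal F_{i,t}$, agent $i$ can switch to one of these policies and ignore everyone else. No such switch is profitable, so (R.3) holds with $W=W_\beta$.

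With $W=W_0$, the same reasoning covers unequal discount factors bounded by $\beta$, and populations that mix the two examples.

## 3. Aggregation of Information

Fix an agent $i$ and a number $\eta\in(0,\Delta/5]$. Let $n_t(x)$ count the trials of $x$ that she has observed before date $t$. Define
$$e_t=W(\mu_{i,t})-u(C_{i,t},\mu_{i,t})\ge0,\qquad \ell_t(x)=\frac{\mu_{i,t}(\Theta\setminus\Theta_x)}{\mu_{i,t}(\theta_1)}.$$
We set $\ell_t(x)=\infty$ if the denominator vanishes, which has $\mathrm P$-probability zero.

Call date $t$ *settled* for $i$ if $e_t\le\eta$ and $\ell_s(C_{j,t})\le\eta$ for all $j\in N(i)$ and all $s\ge t$. Let $L_i$ be the number of unsettled dates. By (2.1), at a settled date $t$,
$$v(C_{i,t})\ge W(\mu_{i,t})-2\eta,\qquad W(\mu_{i,s})\ge v(C_{j,t})-\eta\quad(j\in N(i),\ s\ge t).\tag{3.1}$$

The following lemma, proved in Appendix A, is uniform over networks and over the behavior of others.

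**Lemma 3.1** ▷ *There are $A,\kappa>0$, depending only on the decision problem, $\beta$ and $\eta$, such that the following hold with $p=\mu_{i,1}(\theta_1)$ and any $n\ge0$.*

*(a) Each $\ell_t(x)$ is a $\mathrm P$-supermartingale with respect to $(\mathcal F_{i,t})$.*

*(b) $\mathrm P\big(n_t(x)\ge n\text{ and }\ell_t(x)>\eta\text{ for some }t,x\big)\le Ae^{-\kappa n}/p$.*

*(c) $\mathrm P(L_i>n)\le Ae^{-\kappa n}/p$.*

It yields an extension, in quantitative form, of Bala and Goyal's Theorem 3.2.

**Theorem 3.1** ▷ *There is a random variable $v_\infty$ such that, almost surely, every agent $i$ has $v(C_{i,t})=v_\infty$ for all large $t$, and $u(C_{i,t},\mu_{i,t})\to v_\infty$. Moreover, if $j_{k+1}\in N(j_k)$ for $0\le k<m$, then*
$$\#\{t:\ v(C_{j_m,t})>v(C_{j_0,t})\}\le\sum_{k<m}L_{j_k},\tag{3.2}$$
*and $\mathrm EL_j\le A'\big(1+\log(1/\mu_{j,1}(\theta_1))\big)$, where $A'$ depends only on $A$ and $\kappa$.*

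**Proof:** The bound on $\mathrm EL_j$ follows by summing $\min\{1,Ae^{-\kappa n}/p\}$ over $n$. In particular, every $L_j$ is almost surely finite.

Let $t\le s$ be settled for $i$, and let $j\in N(i)$. By (3.1), $v(C_{i,s})\ge v(C_{j,t})-3\eta$. Since $3\eta<\Delta$, this gives $v(C_{i,s})\ge v(C_{j,t})$. Taking $j=i$ shows that $v(C_{i,t})$ is eventually nondecreasing, and hence eventually constant. Taking $s=t$ along the path gives (3.2). By connectedness, all agents have the same limit. Finally, $|u(C_{i,t},\mu_{i,t})-v(C_{i,t})|\le\eta$ at settled dates, and $\eta$ can be arbitrarily small. □

## 4. Long Run Social Learning

Let $F=\{v_\infty<v^*\}$. Up to a null set, this is the event that some agent chooses a suboptimal action infinitely often. Learning is *complete* if $\mathrm P(F)=0$. Agents with pairwise disjoint neighborhoods are called *locally independent*. We begin by showing that this property does not protect rational agents.

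**Example 4.1:** The agents are $a_k,b_k$ for $k\ge0$, with
$$N(a_k)=\{a_k,b_k,a_{k+1},a_0\},\qquad N(b_k)=\{a_k,b_k\}.$$
The society is connected and has no Royal Family. The $b_k$ are locally independent, but $\rho=2$.

There are two states. A safe action pays $3/4$. A risky action pays $1$ unless it breaks down, in which case it pays $0$. Breakdowns have probability $\alpha$ in $\theta_1$ and $1/2$ in $\theta_0$. The risky action is therefore myopically better when the odds on $\theta_1$ exceed $1/(1-4\alpha)$. Fix any common prior odds $z>1$, and choose $\alpha\in(0,1/32)$ with
$$z(1-32\alpha)>1/(1-4\alpha),\qquad 32\alpha\,2^{32}z<1.$$
Bounded Bayesians learn completely, by Theorem 4.1(b) below. We claim that *in every equilibrium with $\beta=0$, $\mathrm P(F)\ge\alpha$.*

Call a history clean if it shows only risky choices and no breakdown. We show by induction that at dates $t\le3$ an agent chooses the risky action exactly when her history is clean. Given this rule at earlier dates, her history is determined by at most $32$ binary primitives, namely the risky outcomes of $N^2(i)$ at dates 1 and 2. It is clean if none of them is a breakdown. So the clean history has probability at least $1-32\alpha$ in $\theta_1$. Any other possible history has probability at most $32\alpha$ in $\theta_1$ and at least $2^{-32}$ in $\theta_0$. The two displayed inequalities give the rule.

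Let $H$ be the event that $a_0$ has a breakdown at date 1. On $H$, every $a_k$ plays safe at date 2, and everyone plays safe at date 3. Suppose that on $H$, in both states, everyone plays safe at dates $3,\dots,t-1$. An agent's history at date $t$ is then an unclean date-3 history $h$ followed by safe choices only. Its probability in $\theta_1$ is at most $32\alpha$. Its probability in $\theta_0$ is at least that of $h\cap H$, and hence at least $2^{-32}$. She plays safe again, which proves the claim.

The example suggests looking beyond immediate neighbors. We call a list of agents $i_1,\dots,i_m$ an *independent chain* if
$$N^{|k-l|}(i_k)\cap N^{|k-l|}(i_l)=\emptyset\quad\text{for all }k\ne l.\tag{4.1}$$
For consecutive members, this is just local independence.

We also need a condition on priors. A belief $\nu$ is a *trap* if some suboptimal action $x$ satisfies
$$u(x,\nu)=W(\nu)\quad\text{and}\quad\nu(\Theta_x)=1.$$
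At a trap, the agent is content with $x$ and learns nothing from it. Let $\mathcal T$ be the convex hull of the traps and the point masses $\delta_\theta$, $\theta\ne\theta_1$. This set is compact. It excludes $\delta_{\theta_1}$, which is an extreme point of the simplex and is not a trap.

Let $\psi(\mu)$ be the $\ell^1$ distance from $\mu$ to $\mathcal T$. Then $\psi$ is convex and $\psi(\mu)\le2\mu(\theta_1)$. For $\epsilon\in(0,2]$, agent $i$ is *$\epsilon$-hopeful* if $\psi(\mu_{i,1})\ge\epsilon$. Such an agent has $\mu_{i,1}(\theta_1)\ge\epsilon/2$, but she need not begin with an optimal action. In this section, *constants* depend only on the decision problem, $\beta$, $W$ and $\epsilon$.

**Lemma 4.1** ▷ *There are constants $\eta\in(0,\Delta/5]$ and $T$ such that, for every $\epsilon$-hopeful agent $i$, the date*
$$\tau_i=\inf\{t\ge T:\ W(\mu_{i,t})<v^*-\Delta/2\}$$
*has the following properties.*

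*(a) $\mathrm P(\tau_i=\infty)\ge\epsilon/16$.*

*(b) If $\tau_i<\infty$, then $\tau_i\le T+L_i$.*

*(c) If $\tau_i=\infty$, agent $i$ makes at most $T+L_i$ suboptimal choices.*

**Proof:** By compactness and the continuity of $W$, we can choose $\eta\le\Delta/5$ so that, for every suboptimal $x$,
$$W(\nu)-u(x,\nu)\le\eta\ \text{ and }\ \nu(\Theta\setminus\Theta_x)\le\eta\quad\Longrightarrow\quad\psi(\nu)\le\epsilon/2.\tag{4.2}$$
By Lemma 3.1(c), there is an integer constant $T$ with $\mathrm EL_i\le\epsilon T/8$. Hence some nonrandom date $t\le T$ is unsettled with probability at most $\epsilon/8$. The event
$$H=\{e_t\le\eta,\ \ell_t(C_{i,t})\le\eta\}\in\mathcal F_{i,t}$$
then has $\mathrm P(H^c)\le\epsilon/8$. Divide it into $H^+$, where $C_{i,t}$ is optimal, and $H^-$, where it is not.

Beliefs are a martingale under $\Pi_i$. Jensen's inequality, (4.2) and (R.1) give
$$\epsilon\le\psi(\mu_{i,1})\le\mathrm E_i\psi(\mu_{i,t})\le\frac\epsilon2+2\,\mathrm E_i\big[\mu_{i,t}(\theta_1);(H^-)^c\big]\le\frac\epsilon2+2\,\mathrm P\big((H^-)^c\big).$$
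Thus $\mathrm P(H^+)\ge\epsilon/4-\epsilon/8=\epsilon/8$.

Ville's inequality says that a nonnegative supermartingale started at $z$ reaches a level $c$ with probability at most $z/c$. Apply it on $H^+$, conditionally on $\mathcal F_{i,t}$, using Lemma 3.1(a). With conditional probability at least $1/2$, we have $\ell_s(C_{i,t})<2\eta$ for all $s\ge t$. In that case $W(\mu_{i,s})\ge v^*-2\eta>v^*-\Delta/2$ for all $s\ge t$. This proves (a).

Next suppose that a date $s$ with $T\le s<\tau_i$ is settled. The first part of (3.1) gives $v(C_{i,s})\ge v^*-\Delta/2-2\eta>v^*-\Delta$, so $C_{i,s}$ is optimal. This proves (c). The second part of (3.1) then gives $\tau_i=\infty$. So if $\tau_i$ is finite, the dates $T,\dots,\tau_i-1$ are all unsettled, which proves (b). □

**Theorem 4.1** ▷ *Consider a connected society, finite or infinite, that satisfies (R.1)–(R.3). Let $i_1,\dots,i_m$ be $\epsilon$-hopeful agents.*

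*(a) If they form an independent chain, then*
$$\mathrm P(F)\le(1-\lambda)^m,$$
*where $\lambda\in(0,1)$ depends only on the decision problem, $\beta$, $W$ and $\epsilon$.*

*(b) If they are locally independent bounded Bayesians, then*
$$\mathrm P(F)\le(1-\epsilon/16)^m.$$

*Neither part requires a bound on the size of neighborhoods.*

Before giving the proof, we compare part (b) with the original theorem. Bala and Goyal's optimists have $\mu_{i,1}(\theta_1)\ge\hat d$, a level at and above which every myopically best action is optimal. All traps lie below this level, so by compactness $\max_{\nu\in\mathcal T}\nu(\theta_1)<\hat d$. Their optimists are therefore $\epsilon$-hopeful for an $\epsilon$ that does not depend on $K$, and their Theorem 4.1 follows.

Their Theorem 4.2(b) also follows, without its informativeness condition (I\*). In that setting every action except $x_u$ identifies the state, so $x_u$ is a best action at any trap. Their condition $\nu(\theta_1)\ge\xi^*$ excludes this.

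**Proof:** Write $\tau_k=\tau_{i_k}$, $q=\epsilon/16$ and $B=\{\tau_k<\infty\text{ for all }k\}$. By Lemma 4.1(c) and Theorem 3.1, $F\subset B$ up to a null set. We prove both bounds for $\mathrm P(B)$. Steps 1–3 establish (a), and Step 4 establishes (b).

*Step 1:* By Lemmas 3.1(c) and 4.1(b), $\mathrm P(s<\tau_k<\infty)$ decays exponentially in $s$, uniformly in $k$. So we can choose a constant $\gamma>0$, and then an integer constant $S\ge1$, with
$$\sum_{s>S}e^{\gamma s}\,\mathrm P(\tau_k=s)\le\gamma q/8\quad\text{for all }k.\tag{4.3}$$
Let $I=\#\{k:\tau_k>S\}$, counting infinite values. Lemma 4.1(a) gives $\mathrm EI\ge qm$.

Write $I=I_1+\dots+I_S$ according to the residue of $k$ modulo $S$. By (2.2) and (4.1), each $I_r$ is a sum of independent indicators. Following Janson (2004), we combine Hölder's inequality with Hoeffding's bound $\mathrm Ee^{z(\xi-\mathrm E\xi)}\le e^{z^2/8}$ for $\xi\in[0,1]$:
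$$\mathrm Ee^{-z(I-\mathrm EI)}\le\prod_{r=1}^S\Big(\mathrm Ee^{-zS(I_r-\mathrm EI_r)}\Big)^{1/S}\le e^{z^2Sm/8}.$$
Markov's inequality with $z=2q/S$ yields
$$\mathrm P(I\le qm/2)\le e^{-q^2m/(2S)}.\tag{4.4}$$

*Step 2:* Suppose that $B$ occurs and $I>qm/2$. We apply the Vitali covering procedure to the indices with $\tau_k>S$. Select a remaining index $k$ with the largest $\tau_k$, remove all $l$ with $|l-k|<\tau_k$, and repeat. Each selection removes fewer than $2\tau_k$ indices. The selected set $J$ and the numbers $s_k=\tau_k$ therefore satisfy
$$s_k>S,\qquad\sum_{k\in J}s_k>qm/4,\qquad|k-l|\ge\max\{s_k,s_l\}\ \text{ for distinct }k,l\in J.\tag{4.5}$$

Now fix any nonrandom $J$ and $(s_k)$ satisfying (4.5). By (4.1), the sets $N^{s_k}(i_k)$, $k\in J$, are disjoint. By (2.2), the events $\{\tau_k=s_k\}$, $k\in J$, are independent. Summing over all such choices and using (4.3), we obtain
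$$\mathrm P\big(B\cap\{I>qm/2\}\big)\le e^{-\gamma qm/4}\prod_{k=1}^m\Big(1+\sum_{s>S}e^{\gamma s}\mathrm P(\tau_k=s)\Big)\le e^{-\gamma qm/8}.\tag{4.6}$$

*Step 3:* By (4.4) and (4.6), $\mathrm P(B)\le2e^{-cm}$ for a constant $c>0$. This is at most $e^{-cm/2}$ when $m\ge(2\log2)/c$. For the finitely many smaller $m$, we use $\mathrm P(B)\le1-q$. A sufficiently small constant $\lambda$ covers both cases.

*Step 4:* For (b) we use a change of measure, in the spirit of Finner's (1992) generalized Hölder inequality. Fix $n$ and let $B_n=\{\tau_k\le n\text{ for all }k\}$. We may assume that $\mathrm P(B_n)>0$. This event depends on finitely many primitives $\xi_1,\dots,\xi_R$. List the randomizing devices first and the potential outcomes in order of date. Put
$$f_r=\frac{\mathrm P(B_n\mid\xi_1,\dots,\xi_r)}{\mathrm P(B_n\mid\xi_1,\dots,\xi_{r-1})},$$
with $f_r=1$ when the denominator vanishes. Given the earlier variables, $f_r$ integrates to one over $\xi_r$. Also $\prod_rf_r=\mathbf 1_{B_n}/\mathrm P(B_n)$ almost surely.

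For $k\ge1$, let $g_k$ be the product of those $f_r$ for which $\xi_r$ belongs to an agent in $N(i_k)$. By local independence, no factor is used twice. Let $g_0$ be the product of the remaining factors. For $0\le k\le m$, let $\mathrm P_k$ be the probability with density $\prod_{l\ne k}g_l$ relative to $\mathrm P$.

Under $\mathrm P_k$, the variables $\xi_r$ are drawn in order. When $k\ge1$, those belonging to $N(i_k)$ are drawn from their true laws regardless of earlier draws. Unlisted primitives remain independent with their true laws. Hence the date-$t$ potential outcomes of $N(i_k)$ have their true joint law, and are independent of all devices and all potential outcomes of earlier dates.

The construction in Example 2.1 therefore applies to $i_k$ with $\mathrm P_k$ in place of $\mathrm P$. It leaves her beliefs, as functions of her observations, unchanged. Lemmas 3.1 and 4.1 concern a single agent and use $\mathrm P$ only through (R.1). Consequently $\mathrm P_k(B_n)\le1-q$ for $k\ge1$.

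Let $\mathrm Q=\mathrm P(\cdot\mid B_n)$. Then $\mathrm E_{\mathrm Q}[1/g_k]\le\mathrm P_k(B_n)$ for $0\le k\le m$, and $\prod_kg_k=1/\mathrm P(B_n)$ holds $\mathrm Q$-almost surely. Hölder's inequality gives
$$\mathrm P(B_n)=\Big(\mathrm E_{\mathrm Q}\prod_{k=0}^mg_k^{-1/(m+1)}\Big)^{m+1}\le\prod_{k=0}^m\mathrm E_{\mathrm Q}[1/g_k]\le(1-q)^m.$$
Letting $n\to\infty$ completes the proof. □

We next express the chain condition in familiar terms.

**Corollary 4.1** ▷ *Suppose that every agent is $\epsilon$-hopeful.*

*(a) If $\rho=\infty$, learning is complete.*

*(b) If the society is finite and symmetric with diameter $D$, then $\mathrm P(F)\le(1-\lambda)^{D/3}$.*

*(c) If the society is infinite and symmetric, each agent's expected total number of suboptimal choices is bounded by a constant that does not depend on the agent or the network.*

**Proof:** (a) Given $m$ and a finite set $R\subset N$, some $N^m(i)$ is disjoint from $R$. To see this, fix an agent $o$ and choose $s$ with $o\in N^s(j)$ for all $j\in R$. If every $N^m(i)$ met $R$, we would have $\rho\le m+s$. We can therefore choose $m$ agents in succession with disjoint sets $N^m(\cdot)$. They form an independent chain, and $m$ is arbitrary.

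(b) Take every third agent on a shortest path of length $D$. Agents $s$ places apart in this list are at distance $3s>2s$, so (4.1) holds. The list has $\lfloor D/3\rfloor+1$ members.

(c) By König's lemma, any agent $j_0$ begins an infinite path $j_0,j_1,\dots$ in which $j_k$ is at distance $k$ from $j_0$. Let $k^*$ be the least multiple of 3 with $\tau_{j_{k^*}}=\infty$. As in (b), the bound on $\mathrm P(B)$ gives $\mathrm P(k^*\ge k)\le(1-\lambda)^{k/3}$. By (3.2) and Lemma 4.1(c), agent $j_0$ makes at most $T+\sum_{k\le k^*}L_{j_k}$ suboptimal choices. By the Cauchy–Schwarz inequality, the expectation is at most
$$T+\sum_{k\ge0}\big(\mathrm EL_{j_k}^2\big)^{1/2}(1-\lambda)^{k/6}.$$
Lemma 3.1(c) bounds this by a constant. □

In the one-armed bandit, the condition on priors cannot be improved. Let $\Theta=\{\theta_0,\theta_1\}$. Let there be an uninformative safe action worth $v_0$, and a risky action worth more than $v_0$ in $\theta_1$ and less in $\theta_0$. Identify a belief with the probability $p$ of $\theta_1$. Let $p_\beta=\max\{p:W_\beta(p)=v_0\}$ be the cutoff of a lone agent.

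**Corollary 4.2** ▷ *In this problem, suppose that $\rho=\infty$ and that agents share the prior $p\in(0,1)$ and the discount factor $\beta$. Learning is complete in every equilibrium if and only if $p>p_\beta$.*

**Proof:** The function $W_\beta$ is convex, is at least $v_0$, and equals $v_0$ at $0$. With $W=W_\beta$, we thus have $\mathcal T=[0,p_\beta]$. If $p>p_\beta$, Corollary 4.1(a) applies. If $p\le p_\beta$, it is an equilibrium for everyone always to play safe, since a deviator can obtain at most $W_\beta(p)=v_0$. □

## 5. Reliable *vs.* Unreliable Societies

The bound in Corollary 4.1(b) involves the diameter, which can be far smaller than the population. We show that this is unavoidable.

**Example 5.1:** There are three states and four actions. The *new* actions $x_1,x_1'$ have Bernoulli rewards and the *old* actions $x_0,x_0'$ have deterministic rewards. Their means are as follows.

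| | $\theta_1$ | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| $x_1,\ x_1'$ | $2/3$ | $1/3$ | $1/3$ |
| $x_0,\ x_0'$ | $1/2$ | $1/2$ | $0$ |

The outcome of an action is its reward, except that $x_1'$ also reveals an independent test result $\zeta\in\{0,1,\dots\}$. The probability that $\zeta\ge w$ is $2^{-w}$ in $\theta_2$ and $4^{-w}$ in the other two states. Agents have $\beta=0$ and the common prior $\big(p,\frac{1-p}2,\frac{1-p}2\big)$. With $W=W_0$ we have $\mathcal T=\{\nu:\nu(\theta_1)\le\nu(\theta_2)\}$, so agents are $\epsilon$-hopeful for some $\epsilon>0$ whenever $p>1/3$.

**Proposition 5.1** ▷ *In Example 5.1, let $p\in(0,1)$. Every society with $\rho<\infty$ and $\sup_i|N(i)|\le K$ has an equilibrium in which*
$$\mathrm P(F)\ge\Big(\frac{1-p}6\Big)^2\,4^{-K\rho}.$$

The proof is in Appendix B. A central agent runs the test once, and others pass on an alarming result by choosing $x_0'$. The alarm reaches everyone before anyone has seen more than $K\rho$ trials of the new actions.

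Now fix $p>1/3$ and $K$, and consider finite symmetric societies with diameter $D\ge1$ and neighborhoods of size at most $K$. Since $\rho\le D$, Proposition 5.1 and Corollary 4.1(b) give, *on every such network*,
$$\sup_{\text{equilibria}}\mathrm P(F)=e^{-\Theta(D)}\quad\text{in Example 5.1}.$$
On a complete binary tree with $n$ agents, this is a negative power of $n$. The same tree contains at least $n/16$ locally independent agents, so by Theorem 4.1(b) bounded Bayesians fail with probability exponentially small in $n$.

We can now classify all connected networks. Call a society *reliable* if, for every decision problem and every $\beta\in[0,1)$, there is $d<1$ such that learning is complete in every equilibrium whenever $\mu_{i,1}(\theta_1)\ge d$ for all $i$.

**Theorem 5.1** ▷ *A connected society with finite neighborhoods is reliable if and only if $\rho=\infty$ or $\sup_i|N(i)|=\infty$.*

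**Proof:** If both quantities are finite, Proposition 5.1 gives incomplete learning for every $p<1$. If $\rho=\infty$, take $d<1$ greater than $\max_{\nu\in\mathcal T}\nu(\theta_1)$ and apply Corollary 4.1(a).

Suppose finally that neighborhoods are unbounded. Let $d=1-\alpha$, where $0<2\alpha<(1-\beta)\Delta$. We have $W(\mu_{i,1})\ge v^*-\alpha$ and $u(C_{i,1},\mu_{i,1})\le v(C_{i,1})+\alpha$. Given $\mathcal F_{i,1}$, the expected reward at any later date is at most $v^*+\alpha$. Condition (R.3) at date 1 therefore yields
$$(1-\beta)\big(v^*-v(C_{i,1})\big)\le2\alpha.$$
Hence everyone begins with an optimal action, and agent $i$ sees at least $|N(i)|/|X|$ trials of some optimal action at date 1.

By Lemma 3.1(b), outside an event of probability at most $Ae^{-\kappa|N(i)|/|X|}/d$, we have $W(\mu_{i,t})\ge v^*-\eta$ for all $t\ge2$. By (3.1), she then acts optimally at every settled date, so $v_\infty=v^*$. Letting $|N(i)|\to\infty$ gives $\mathrm P(F)=0$. □

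## 6. Concluding Remarks

When agents interpret each other's choices, anyone within a bounded number of steps of the whole society can play the part of a Royal Family. If no such person exists and priors are uniformly hopeful, neither inference nor free riding prevents complete learning.

Some questions remain. We have shown our condition on priors to be necessary only in the two-state one-armed bandit. The matching rates are for symmetric networks with bounded neighborhoods, and the lower bound uses myopic agents and payoff-equivalent actions. It would be useful to know the exact rate on asymmetric networks and in problems without such actions.

## Appendix A

**Proof of Lemma 3.1:** We drop the index $i$ except in $\mathrm E_i$ and $\Pi_i$.

(a) Let $\mathcal G\subset\mathcal G'$ be $\sigma$-fields of the agent's observations, with posteriors $\nu$ and $\nu'$. By (R.1), the density of $\mathrm P$ relative to $\Pi_i$ is $\nu(\theta_1)/p$ on $\mathcal G$ and $\nu'(\theta_1)/p$ on $\mathcal G'$. Moreover, $\nu(\theta_1)=0$ implies $\nu'(\theta_1)=0$, $\Pi_i$-almost surely. For $H\in\mathcal G$, it follows that
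$$\mathrm E\Big[\frac{\nu'(\theta)}{\nu'(\theta_1)};H\Big]=\frac1p\mathrm E_i\big[\nu'(\theta);H,\ \nu'(\theta_1)>0\big]\le\frac1p\mathrm E_i\big[\nu(\theta);H,\ \nu(\theta_1)>0\big]=\mathrm E\Big[\frac{\nu(\theta)}{\nu(\theta_1)};H\Big].$$
So the odds of $\theta$ against $\theta_1$ are a $\mathrm P$-supermartingale along any filtration of her observations. Summing over $\theta\notin\Theta_x$ gives (a).

(b) For $\theta\notin\Theta_x$, the integral $\int\sqrt{\phi(\cdot;x,\theta)\phi(\cdot;x,\theta_1)}$ is less than one. Choose $a\in(0,1)$ that bounds all of these integrals. Fix $x$ and $\theta\notin\Theta_x$, and set
$$M_t=a^{-n_t(x)}\sqrt{\mu_t(\theta)/\mu_t(\theta_1)}.$$

Reveal the date-$t$ observations in two stages: first the actions, then the outcomes. At the first stage, the square root of the odds does not increase in conditional expectation, by the proof of (a) and Jensen's inequality. At the second stage, (R.2) shows that it is multiplied by
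$$\prod_{j\in N(i)}\sqrt{\phi(Z_{j,t};C_{j,t},\theta)/\phi(Z_{j,t};C_{j,t},\theta_1)}.$$
The conditional expectation of this product is at most $a^{n_{t+1}(x)-n_t(x)}$. Thus $M_t$ is a $\mathrm P$-supermartingale, with $M_1\le1/p$.

If $n_t(x)\ge n$ and $\ell_t(x)>\eta$, then $M_t\ge a^{-n}\sqrt{\eta/|\Theta|}$ for some $\theta\notin\Theta_x$. By Ville's inequality and a union bound, the probability in (b) is at most $|X||\Theta|^{3/2}\eta^{-1/2}a^n/p$.

(c) Write $w_t=W(\mu_t)\in[0,1]$. In (R.3), the current expected reward is $w_t-e_t$, and the expected reward at date $t+k$ is at most $w_{t+k}$. Rearranging gives
$$e_t\le\sum_{k\ge1}\beta_i^k\,\mathrm E_i[w_{t+k}-w_t\mid\mathcal F_t].$$
For any $s\le s'$, telescoping gives $\sum_{t=s}^{s'}(w_{t+k}-w_t)\le k$. By monotone convergence,
$$\mathrm E_i\Big[\sum_{t\ge s}e_t\ \Big|\ \mathcal F_s\Big]\le\sum_{k\ge1}k\beta^k\le(1-\beta)^{-2}.\tag{A.1}$$

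Let $J=\#\{t:e_t>\eta\}$ and $b=\eta^{-1}(1-\beta)^{-2}$, and let $n$ be an integer. The event that the $(n+1)$th date with $e_t>\eta$ equals $s$ belongs to $\mathcal F_s$. Applying (A.1) on each such event and summing over $s$ gives
$$\mathrm E_i(J-n)^+\le b\,\Pi_i(J>n).$$
With $h=\lceil2b\rceil$, Markov's inequality yields $\Pi_i(J>n+h)\le\frac12\Pi_i(J>n)$. By (R.1), $\mathrm P(J>n)\le2^{-\lfloor n/h\rfloor}/p$.

For each $x$, there are at most $n$ dates at which the agent observes $x$ while $n_t(x)<n$. Outside the event in (b), we therefore have $L_i\le J+|X|n$. So $\mathrm P\big(L_i>(|X|+1)n\big)$ is at most the bound in (b) plus $2^{-\lfloor n/h\rfloor}/p$. Adjusting $A$ and $\kappa$ proves (c). □

## Appendix B

**Proof of Proposition 5.1:** Choose $o\in\bigcap_iN^\rho(i)$, and let $d(i)=\min\{s\ge1:o\in N^s(i)\}\le\rho$. If $d(i)\ge2$, then every neighbor $j$ of $i$ has $d(j)\ge d(i)-1$, with equality for at least one of them.

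Let $M_0$ be the least integer with $2^{M_0}>3/(1-p)$, and put $M=K\rho+M_0$. Writing $\nu_k=\nu(\theta_k)$, the old actions are strictly better than the new ones exactly when
$$\nu_2>\nu_1+2\nu_3.\tag{B.1}$$

We define strategies date by date, computing posteriors from the strategies at earlier dates.

- If (B.1) fails, the agent chooses $x_1$, except that $o$ chooses $x_1'$ at date 1.
- If (B.1) holds, she chooses $x_0'$ if she has seen a test result of at least $M$ or a choice of $x_0'$. Otherwise she chooses $x_0$.

After a history of probability zero, she chooses $x_1$. Choices are almost surely myopically best, so this is an equilibrium.

Let $H$ be the event that the only test, run by $o$ at date 1, gives $\zeta\ge M$. By induction on the date, $x_0'$ is chosen only on $H$, whatever the state.

*Step 1: In every state, agent $i$ chooses a new action at all dates $t\le d(i)$.* At date 1 we have $\nu_2=\nu_3$, so (B.1) fails. Let $2\le t\le d(i)$. Then $o\notin N(i)$, and by induction on $t$ all her neighbors have chosen $x_1$ with certainty at every earlier date. Her only information consists of Bernoulli rewards, which have the same law in $\theta_2$ and $\theta_3$. So again $\nu_2=\nu_3$.

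*Step 2: On $H$, in states $\theta_1$ and $\theta_2$, agent $i$ chooses $x_0'$ at all dates $t>d(i)$.* Suppose that this holds for all agents before date $t$, and let $t>d(i)$. If $d(i)=1$, agent $i$ has seen the test. Otherwise she has seen a neighbor choose $x_0'$ at date $d(i)$. In either case her history implies $H$.

On $H$, all actions before date $t$ are nonrandom and are the same in $\theta_1$ and $\theta_2$. The likelihood ratio of her history, for $\theta_2$ against $\theta_1$, is therefore the product of two factors.

- The test contributes $\frac23\,2^\zeta$ if she saw it, and $2^M$ if she did not. Both are at least $\frac23\,2^M$.
- She has seen at most $K\rho$ Bernoulli rewards, each of which contributes at least $1/2$.

Consequently,
$$\frac{\nu_1}{\nu_2}\le\frac{3p}{1-p}\,2^{K\rho-M}.$$

If $d(i)=1$ and $t=2$, the test gives $\nu_3/\nu_2\le\frac32\,2^{-M}$. In every other case she has seen an old action pay $1/2$, so $\nu_3=0$. Thus
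$$\frac{\nu_1+2\nu_3}{\nu_2}\le\Big(\frac{3p}{1-p}+3\Big)2^{-M_0}<1.$$
Condition (B.1) holds and she chooses $x_0'$, which completes the induction.

Since $x_0'$ is suboptimal in $\theta_1$, we conclude that $\mathrm P(F)\ge\mathrm P(H)=4^{-M}$. The stated bound follows from $2^{M_0}\le6/(1-p)$. □
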